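# CENTRAL LIMIT THEOREMS WITHOUT DIRECTIONAL DERIVATIVES FOR FINITELY MANY NORMAL LAWS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Given any finite family of centred nondegenerate normal laws in the plane, we construct one real Lipschitz function that obeys a central limit theorem under each of them, yet has no directional derivative at the origin in any nonzero direction. The function is smooth away from the origin. Thus the single-valuedness hypothesis of King's generalized delta theorem can fail with probability one, while a limit law exists, in any prescribed finite list of such models. The example extends to Gaussian laws on a separable Banach space that are not carried by a line. Finiteness cannot be dropped: a convergent sequence of diagonal covariances can force directional differentiability in the plane.

## 1. Introduction

How much differentiability can be recovered from a central limit theorem? Let $f$ be a real Lipschitz function with $f(0)=0$, and suppose that

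$$\sqrt N\,\mathbf z_N\to\mathfrak z\quad\text{in distribution},\tag{1.1}$$

where $\mathfrak z$ is centred and normal. Write $\Delta_t(h)=f(th)/t$. For such an $f$, the *upper pseudo-derivative* $f_0^+(h)$ of King [7] is the set of cluster points of $\Delta_t(h)$ as $t\downarrow0$. King's Theorem 4.6 shows that if $f_0^+(\mathfrak z)$ is almost surely a single point, then

$$\sqrt N f(\mathbf z_N)\quad\text{converges in distribution.}\tag{1.2}$$

The introduction of [7] also presents single-valuedness as a requirement for (1.2).

For one normal law, the familiar logarithmic spiral shows that it is not required. In polar coordinates take $f=r\cos(\theta+\log r)$, and let $\mathfrak z$ be standard normal. Rotational symmetry gives $\Delta_t(\mathfrak z)\sim N(0,1)$ for every $t$, and (1.2) follows, although $f_0^+(h)=[-|h|,|h|]$.

This mechanism disappears when a second covariance is admitted. A planar flow preserving all dilates of two normal laws with nonproportional covariances must preserve two independent quadratic forms, so it is trivial. One might therefore expect a few well chosen covariances to restore the necessity of King's condition.

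We prove that **no finite choice does so** (Theorem 5.1). For any centred nondegenerate normal vectors $\mathfrak z_1,\dots,\mathfrak z_m$ in $\mathbb R^2$, there is a Lipschitz $f$ such that the law of each $\Delta_t(\mathfrak z_i)$ is exactly independent of $t$, while $f_0^+(h)$ is a nondegenerate interval for every $h\ne0$. The function depends on the family, and its limit laws are not normal.

The sublevel sets of $f$ are dilates of a moving star body. Every radius of the body must vary, while its area inside each ellipse $\{q_i\le s\}$ stays fixed, where $q_i$ is the quadratic form in the density of $\mathfrak z_i$. This imposes $m$ functional equations on a single radial function. We solve them by assigning different boundary arcs to different equations. Section 2 designs these arcs. Section 3 shows that the linearized equations are Fredholm and removes the avoidable part of their cokernel. Section 4 produces an exact deformation. Section 5 gives the main theorem, its extension to Banach spaces, an application to stochastic programming, and the proof that finiteness is needed.

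Sufficient conditions for (1.2) were developed by King [7], [8], Shapiro [13] and Dümbgen [1]. The necessity results known to us concern stronger conclusions. Fang and Santos [2] characterize bootstrap consistency among maps already assumed directionally differentiable, and Kasy [6] studies uniform validity of the delta method. Topsøe [14] characterized the preservation of weak convergence under varying maps in terms of their image laws, and our final passage to the limit is an elementary instance of that principle. Log-periodic oscillation ordinarily destroys a limit law; see Nakabayashi [10, Example VII.3] for a recent instance. Finitely many normal laws can also be rigid: Parthasarathy [11] shows that a Borel automorphism of $\mathbb R^n$ preserving the normality of $n+1$ suitable translates is affine. We know of no earlier example treating an arbitrary finite family of covariances in a fixed dimension.

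The closest geometric work concerns X-rays. Four suitable directions determine a planar convex body (Gardner and McMullen [4]), whereas no finite set determines all star-shaped polygons (Gardner [3]). We need ellipses in place of lines, and a smooth path of indistinguishable bodies in place of a pair. Three tools are borrowed: an inequality of the type introduced by Lasota and Yorke [9], Abel's method of differentiating functional relations (see [12]), and the Nash–Moser theorem in Hamilton's form [5].

We use the following notation. For a compact interval or arc $J$, the space $C_0^r(J)$ consists of the $C^r$ functions on the line or circle that vanish outside $J$. For a diffeomorphism $\gamma$ between intervals, densities are transported by

$$\gamma^*g=(g\circ\gamma)|\gamma'|,\qquad \gamma_*=(\gamma^{-1})^*.$$

## 2. Star Bodies, Areas Measured along Ellipses

Let $\mathfrak z_i\sim N(0,\Sigma_i)$ be nondegenerate in $\mathbb R^2$, and put $q_i(z)=\langle z,\Sigma_i^{-1}z\rangle$. Our construction treats all dilates of a law together. We may therefore rescale the forms and assume that no two are proportional. Adding a form if necessary, we assume $m\ge2$.

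On $\mathbb T=\mathbb R/2\pi\mathbb Z$ put

$$e_\theta=(\cos\theta,\sin\theta),\qquad a_i(\theta)=\tfrac12\log q_i(e_\theta).$$

The differences $a_i-a_j$, $i\neq j$, are analytic and nonconstant. Hence the numbers $a_i'(\theta)$ are distinct except at finitely many angles. After a rotation and a rescaling, $a_i(0)=0$ and the numbers $p_i=a_i'(0)$ are distinct.

For $V\in C^\infty(\mathbb T)$ define

$$K(V)=\{re_\theta:0\le r\le e^{V(\theta)}\},\qquad F_i(V)(s)=e^{2s}\mu_i\{V+a_i>s\},$$

where $d\mu_i=e^{-2a_i}d\theta$, and write $F=(F_1,\dots,F_m)$. For bounded measurable $\phi$, polar coordinates give

$$\int_{K(V)}\phi(\tfrac12\log q_i)\,dz=\int_{\mathbb T}\int_{-\infty}^{V(\theta)}\phi(w+a_i(\theta))e^{2w}\,dw\,d\theta=\int\phi\,F_i(V)\,ds.\tag{2.1}$$

In particular, $F_i(V)$ determines $P\{\mathfrak z_i\in xK(V)\}$ for all $x>0$. Our task is to move $V$ without changing $F(V)$.

**Definition 2.1.** A *relation* is a tuple $\phi=(\phi_1,\dots,\phi_m)$ of smooth functions on $\mathbb R$ such that $\sum_j\phi_j(w+a_j(\theta))=0$ for all $(\theta,w)$.

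Write $\langle\phi,y\rangle=\sum_j\int\phi_jy_j$. Applying (2.1) to the region between two graphs gives

$$\langle\phi,F(V)-F(\tilde V)\rangle=0\quad\text{for every relation }\phi.\tag{2.2}$$

We now choose the places where the boundary will be adjusted. Fix $H=2+2\max_{j,\theta}|a_j(\theta)|$ and $p>\max_jp_j$. For a small $\varepsilon>0$ put

$$\beta_j=p-p_j,\qquad H_j=H+\tfrac12\varepsilon p_j^2,\qquad I_j=(-H_j,H_j),\qquad J_j=[-H_j,H_j].$$

**Definition 2.2.** An angle $\theta$ has *type* $(i,\pm)$ if $a_1'(\theta),\dots,a_m'(\theta)$ are distinct and, for all $j\ne i$,

$$s+a_j(\theta)-a_i(\theta)\in I_j\quad\text{whenever }-1\le\pm s\le H_i,\tag{2.3}$$

$$\tfrac12(\beta_j^2-\beta_i^2)+\beta_i\big(a_j'(\theta)-a_i'(\theta)\big)>0.\tag{2.4}$$

**Proposition 2.3.** *For small $\varepsilon$, the angles of each type form a nonempty open set.*

**Proof.** Openness is clear. We check that $\theta=\pm\varepsilon p_i$ has type $(i,\pm)$. As $\varepsilon\to0$, the derivatives $a_j'(\theta)$ tend to the distinct numbers $p_j$, and the left side of (2.4) tends to $(p_i-p_j)^2/2$. At the endpoint $\pm s=-1$, condition (2.3) holds by the choice of $H$. At the other endpoint it follows from

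$$H_j-H_i\mp(a_j-a_i)(\pm\varepsilon p_i)=\tfrac12\varepsilon(p_j-p_i)^2+O(\varepsilon^2)>0.\qquad\square$$

Fix such an $\varepsilon$. Choose six closed arcs of each type, with all $12m$ arcs disjoint. Divide them into two *groups*, each containing three arcs of every type: a *ramp window*, a *cap window* and a *test window*. Either group alone will be able to correct small errors in $F$. Having two lets us move the boundary over one while correcting with the other.

We prescribe a function $W$ piece by piece, always writing $\sigma_j=W+a_j$. Let $\delta,\eta\in(0,1)$ be small, and put $b_j=\exp(\delta\beta_j^2/2)$.

*Ramps.* In each ramp window of type $(i,\pm)$, choose an arc on which $\sigma_i$ is to be affine with slope $1/(\delta\beta_i)$, with $\pm\sigma_i$ ranging over $[-1,H_i-\eta]$. Its length is $O(\delta)$, so it fits when $\delta$ is small. By (2.4), for small $\delta$ and $j\neq i$,

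$$\frac{b_j\sigma_j'}{b_i\sigma_i'}=e^{\delta(\beta_j^2-\beta_i^2)/2}\big(1+\delta\beta_i(a_j'-a_i')\big)>1.$$

Fix $\delta$. This choice does not depend on $\eta$.

*Caps.* Parametrize each cap window of type $(i,\pm)$ affinely by $\xi\in[-1,1]$, and prescribe

$$\pm\sigma_i=H_i+\eta-3\eta\xi^2.$$

Here $\sigma_i'=O(\eta)$, whereas $\sigma_j'=a_j'-a_i'+O(\eta)$ stays away from zero for $j\ne i$. The subarc $-1\le\xi\le-1/\sqrt3$ is the *flank* of the cap. On it, $\pm\sigma_i$ is a diffeomorphism onto $[H_i-2\eta,H_i]$.

By these observations, (2.3) and compactness, we can fix $\eta>0$ and $\lambda<1$ so that on every ramp and cap of index $i$,

$$\sigma_j\in I_j\quad\text{and}\quad b_i|\sigma_i'|<\lambda b_j|\sigma_j'|\qquad(j\ne i).\tag{2.5}$$

Call the ramps and flanks *principal arcs*. Each group has four principal arcs $T$ of index $i$, and the relative interiors of their images $\sigma_i(T)$ cover $J_i$. Choose a subordinate smooth partition of unity $\{\chi_T\}$ on $J_i$.

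## 3. The Linearized Equations and the Completion of the Boundary

We work with one group; the same construction is made for the other. Put

$$Y^r=\prod_jC_0^r(J_j),\qquad Y=\bigcap_rY^r,$$

with

$$|y|_r=\max_j b_j^{-r-1}\sup|y_j^{(r)}|,\qquad\|y\|_r=\sum_{l\le r}|y|_l.$$

On scalar functions, $\|\cdot\|_r$ is the usual $C^r$ norm. The space $\prod_jC_c^\infty(I_j)$ is dense in $Y$ and in each $Y^r$, by dilation and mollification. Let $Y_*\subset Y$ be the closed subspace annihilated by all relations.

The *working arcs* of the group are its principal arcs, together with finitely many arcs to be added in Proposition 3.3. On each working arc, every $\sigma_j$ is a diffeomorphism into $J_j$. Let $X=\bigoplus_TC_0^\infty(T)$, summed over the working arcs. For $v\in X$ with $\|v\|_2$ small, $\sigma_j+v$ is a diffeomorphism of $T$ onto $\sigma_j(T)$. Define

$$(L_v\rho)_j=\sum_{T\text{ working}}(\sigma_j+v)_*(\rho|_T),\qquad S_vy=\sum_{T\text{ principal}}\big((\sigma_{i(T)}+v)|_T\big)^*(\chi_Ty_{i(T)}),$$

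where $i(T)$ is the index of $T$. Since the $\chi_T$ form partitions of unity,

$$L_vS_v=\mathrm{Id}+B_v,\qquad(B_vy)_j=\sum_{T:\,i(T)\ne j}\gamma_{T,j}^*(\chi_Ty_{i(T)}),\tag{3.1}$$

where $\gamma_{T,j}=(\sigma_{i(T)}+v)\circ\big((\sigma_j+v)|_T\big)^{-1}$. The operator $B_v$ involves only the principal arcs. Also $L_0X\subset Y_*$, because $\langle\phi,L_0\rho\rangle=\int\rho\sum_j\phi_j(\sigma_j)\,d\theta=0$ for every relation $\phi$.

The interference term $B_v$ need not be small. The purpose of (2.5) is to make it small on derivatives of high order.

**Proposition 3.1.** *For $v$ in a fixed small $C^2$ neighbourhood of zero and every $r\ge2$,*

$$|B_vy|_r\le4m\lambda^{r+1}|y|_r+C_r\big(\|y\|_{r-1}+\|v\|_{r+1}\|y\|_0\big).\tag{3.2}$$

**Proof.** Each component in (3.1) has at most $4m$ terms $\gamma^*g$, with $g=\chi_Ty_i$. By (2.5), $|\gamma'|\le\lambda b_j/b_i$ for small $v$. The leading term of $(\gamma^*g)^{(r)}$ is

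$$\pm\big((\chi_Ty_i^{(r)})\circ\gamma\big)(\gamma')^{r+1}.$$

After multiplication by $b_j^{-r-1}$, it is bounded by $\lambda^{r+1}|y|_r$. The other terms coming from $g^{(r)}$ are bounded by $C_r\|y\|_{r-1}$.

The remaining terms are constant multiples of

$$(g^{(l)}\circ\gamma)\,\gamma^{(n_0)}\cdots\gamma^{(n_l)},\qquad l<r,\quad n_\alpha\ge1,\quad\textstyle\sum_\alpha n_\alpha=r+1.$$

Some $n_\alpha$ is at least $2$, so $\sum_\alpha(n_\alpha-2)_+\le r-1-l$. Since $\|\gamma\|_2$ is bounded, interpolation of $g$ and $\gamma''$ between $C^0$ and $C^{r-1}$ bounds each such term by $C_r(\|g\|_{r-1}+\|\gamma\|_{r+1}\|g\|_0)$. The standard estimates for composition and inversion give $\|\gamma\|_{r+1}\le C_r(1+\|v\|_{r+1})$, which proves (3.2). □

Fix $k\ge2$ with $4m\lambda^{k+1}\le\frac12$.

**Corollary 3.2.** *For $r\ge k$ and $v$ as above, $\mathrm{Id}+B_v$ is Fredholm of index zero on $Y^r$. The kernel of $\mathrm{Id}+B_0$ is independent of $r\geq k$. If its dimension is $n$, then $Y_1=(\mathrm{Id}+B_0)Y$ is closed of codimension $n$ in $Y$, and $Y_1=Y\cap(\mathrm{Id}+B_0)Y^k$.*

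**Proof.** For $0\le t\le1$, (3.2) gives

$$\|y\|_r\le C_r\big(\|y+tB_vy\|_r+\|y\|_{r-1}+\|v\|_{r+1}\|y\|_0\big).\tag{3.3}$$

The inclusion $Y^r\subset Y^{r-1}$ is compact. Hence $\mathrm{Id}+tB_v$ has closed range and finite-dimensional kernel. The index is constant along this path, and it is zero at $t=0$.

Now take $v=0$. As $r$ increases, the kernel can only shrink. The dimension of the cokernel can only grow, since by density the functionals annihilating the range in $Y^r$ restrict injectively to such functionals on $Y^{r+1}$. The two dimensions are equal, so both are constant. Thus the kernel lies in $Y$, and the same $n$ functionals define the range in every $Y^r$.

If these functionals annihilate $g\in Y$, then $(\mathrm{Id}+B_0)y=g$ is solvable in each $Y^r$. Any two solutions differ by a smooth kernel element, so all solutions are smooth. □

We have $Y_1\subset Y_*$. By (2.2), only errors in $Y_*$ will need correction. Finitely many further arcs fill the gap between these spaces. Put

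$$D_\theta=\{w:w+a_j(\theta)\in I_j\text{ for all }j\},\qquad D=\{(\theta,w):w\in D_\theta\}.$$

The set $D$ is open, and each $D_\theta$ is an interval containing zero.

**Proposition 3.3.** *Let $n'=\dim(Y_*/Y_1)$. One can prescribe $W$ on disjoint arcs $T_1,\dots,T_{n'}$ in the test windows, with graph in $D$ and all $\sigma_j'\ne0$, and choose $\rho_l\in C_0^\infty(T_l)$, so that the $L_0\rho_l$ form a basis of $Y_*$ modulo $Y_1$.*

**Proof.** Let $\Omega$ be the union of the interiors of the group's test windows. For $\theta\in\Omega$ and $\zeta\in C_c^\infty(D_\theta)$, put

$$y^{\theta,\zeta}=\big(\zeta(\cdot-a_j(\theta))\big)_j\in Y_*.$$

We first show that these elements span a dense subspace of $Y_*$.

A continuous functional on $Y$ annihilating all of them gives distributions $\phi_j$ on $I_j$ such that

$$\sum_j\phi_j(w+a_j(\theta))=0\quad\text{on }D_\theta,\qquad\theta\in\Omega.\tag{3.4}$$

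Apply $\partial_\theta^l\partial_w^{m-1-l}$ for $l=0,\dots,m-1$, and then fix $\theta$. This expresses each sum

$$\sum_ja_j'(\theta)^l\,\phi_j^{(m-1)}(w+a_j(\theta))$$

as a linear combination of derivatives of order at most $m-2$, with coefficients independent of $w$. The Vandermonde matrix $(a_j'(\theta)^l)$ is invertible. So the vector $(\phi_j(\cdot+a_j(\theta)))_j$ satisfies a linear differential system with constant coefficients, solved for its highest derivatives. Each $\phi_j$ therefore agrees on $D_\theta+a_j(\theta)$ with an entire function.

For $\theta$ of types $(j,+)$ and $(j,-)$, this interval contains $[-1,H_j)$ and $(-H_j,1]$ respectively, by (2.3). Hence $\phi_j$ is the restriction of a single entire function. With these extensions, the left side of (3.4) is analytic on $\mathbb T\times\mathbb R$ and vanishes on a nonempty open set. Thus $\phi$ is a relation. By density of the test functions, our functional equals $\langle\phi,\cdot\rangle$, and so it annihilates $Y_*$. The Hahn–Banach theorem proves the claim.

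Since $Y_1$ is closed and of finite codimension, we may choose elements $y^{\theta_l,\zeta_l}$ forming a basis of $Y_*/Y_1$. A small perturbation makes the $\theta_l$ distinct. For $w$ in a compact subinterval of $D_{\theta_l}$ containing $\operatorname{supp}\zeta_l$, and for small $\kappa>0$, set

$$W(\theta_l+\kappa w)=w,\qquad\rho_l(\theta_l+\kappa w)=\zeta_l(w)/\kappa.$$

These arcs have the required geometric properties. The $j$th component of $L_0\rho_l$ is the image of the density $\zeta_l$ under $w\mapsto w+a_j(\theta_l+\kappa w)$. Hence $L_0\rho_l\to y^{\theta_l,\zeta_l}$ in $Y_*$ as $\kappa\downarrow0$, and any sufficiently small $\kappa$ gives a basis. □

It remains to join the pieces. Say that the index $j$ is *regular* at $\theta$ if $\sigma_j(\theta)\in I_j$ and $\sigma_j'(\theta)\ne0$.

**Proposition 3.4.** *The pieces prescribed for both groups extend to a function $W\in C^\infty(\mathbb T)$ such that:*

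(i) *outside the caps, the graph of $W$ lies in $D$;*

(ii) *each $\sigma_j$ has finitely many critical points;*

(iii) *at every angle, at most one index is irregular.*

**Proof.** The pieces lie over disjoint closed arcs, and all indices are regular at their endpoints. The only irregularity on these pieces is that of the index $i$ on a cap of index $i$, where $\sigma_i$ has one critical point.

The fibres of the open set $D$ are nonempty intervals, so a partition of unity gives a smooth extension satisfying (i). A small generic perturbation away from the prescribed pieces makes every $\sigma_j$ a Morse function, with no critical point at the finitely many angles where two of the $a_j'$ coincide. This gives (ii). It also gives (iii), since $\sigma_i'=\sigma_j'=0$ would imply $a_i'=a_j'$. □

## 4. Deformations that Preserve the Areas

We use the following results of Hamilton [5].

**(H1)** The spaces $C_0^\infty(J)$, their finite products, and finite-dimensional spaces are tame Fréchet spaces. Multiplication, differentiation, composition, and inversion of diffeomorphisms are smooth tame operations (Part II, §§1.3, 2.2, 2.3).

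**(H2)** If a smooth tame family of linear isomorphisms has a continuous and tame family of inverses, then the family of inverses is smooth tame (Theorem II.3.1.1).

**(H3)** Let $\mathcal P$ be a smooth tame map between tame spaces, defined near zero, with $\mathcal P(0)=0$. If its derivative has a smooth tame family of right inverses, then $\mathcal P$ has a smooth local right inverse taking zero to zero (Theorem III.1.1.3).

**Proposition 4.1.** *Choose either group, and let $u\mapsto g(u)\in Y_*$ be a smooth curve with $g(0)=0$. For small $u$ there is a smooth curve $v_u\in X$ with $v_0=0$ and*

$$F(W+v_u)-F(W)=g(u).$$

**Proof.** For small $v\in X$, the definition of $F_j$ gives

$$[F_j(W+v)-F_j(W)](s)=e^{2s}\sum_{T:\,s\in\sigma_j(T)}\operatorname{sgn}(\sigma_j'|_T)\int_{(\sigma_j+v)^{-1}(s)}^{\sigma_j^{-1}(s)}e^{-2a_j}\,d\theta,\tag{4.1}$$

with the inverses taken on $T$. Extend $\sigma_j|_T$ to a diffeomorphism of the line, and extend $v|_T$ by zero. The two inverses then agree outside $\sigma_j(T)$. Hence (4.1) defines an element of $Y$, which by (H1) is a smooth tame function of $v$. Differentiating (4.1) gives

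$$DF(W+v)\dot v=L_v\big(e^{2(W+v)}\dot v\big).$$

Let $E$ be a complement of $Y_*$ in $Y$, with basis $\nu_{n'+1},\dots,\nu_n$. Near the origin of $X\times E$ define

$$\mathcal P(v,\nu)=F(W+v)-F(W)+\nu.$$

Choose point evaluations $\ell_1,\dots,\ell_n$ of components of $y$ that are linearly independent on $\ker(\mathrm{Id}+B_0)$. Put

$$Q_vy=\Big(e^{-2(W+v)}\Big[S_vy+\sum_{l\le n'}\ell_l(y)\rho_l\Big],\ \sum_{l>n'}\ell_l(y)\nu_l\Big).$$

Then $A_v=D\mathcal P(v,\nu)Q_v$ is given by

$$A_vy=y+B_vy+\sum_{l\le n'}\ell_l(y)L_v\rho_l+\sum_{l>n'}\ell_l(y)\nu_l.$$

Both $Q_v$ and $A_v$ are smooth tame families. We show that $A_v$ has a smooth tame inverse.

By Corollary 3.2, $A_v$ is Fredholm of index zero on $Y^r$ for $r\ge k$. Suppose $y\in Y^k$ and $A_0y=0$. Then $(\mathrm{Id}+B_0)y$ is smooth, so it belongs to $Y_1$. The vectors $L_0\rho_l$ and $\nu_l$ are independent modulo $Y_1$, so all $\ell_l(y)$ vanish. It follows that $y\in\ker(\mathrm{Id}+B_0)$, and hence $y=0$. Thus $A_0$ is invertible on $Y^k$.

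Restrict to $\|v\|_{k+2}<\varepsilon_0$, with $\varepsilon_0$ small. Since $\|L_v\rho_l\|_r\le C_r(1+\|v\|_{r+1})$, inequality (3.3) yields

$$\|y\|_r\le C_r\big(\|A_vy\|_r+\|y\|_{r-1}+\|v\|_{r+1}\|y\|_0\big),\qquad r\ge k.\tag{4.2}$$

The diffeomorphisms occurring in $A_v$ differ from those in $A_0$ by $O(\|v\|_{k+1})$ in $C^{k+1}$. The mean value theorem therefore gives $\|(A_v-A_0)y\|_k\le C\varepsilon_0\|y\|_{k+1}$, and so

$$\|y\|_k\le C\|A_0y\|_k\le C\|A_vy\|_k+C'\varepsilon_0\|y\|_{k+1}.$$

Insert this in (4.2) with $r=k+1$. For small $\varepsilon_0$ the last term can be absorbed, leaving

$$\|y\|_{k+1}\le C\|A_vy\|_{k+1}.$$

Hence $A_v$ is injective, and therefore bijective, on every $Y^r$ with $r\ge k+1$. It is thus bijective on $Y$. Induction in (4.2) gives the tame estimate

$$\|A_v^{-1}g\|_r\le C_r\big(\|g\|_r+\|v\|_{r+1}\|g\|_{k+1}\big),\qquad r\ge k+1.$$

Joint continuity in $(v,g)$ follows from this estimate and the identity

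$$A_v^{-1}g-A_{\tilde v}^{-1}\tilde g=A_v^{-1}\big(g-A_vA_{\tilde v}^{-1}\tilde g\big).$$

By (H2), $Q_vA_v^{-1}$ is a smooth tame right inverse of $D\mathcal P$.

Now (H3) gives a smooth curve $(v_u,\nu(u))$ through the origin with $\mathcal P(v_u,\nu(u))=g(u)$. By (2.2) and the hypothesis on $g$, we have $\nu(u)\in Y_*\cap E=\{0\}$. □

**Theorem 4.2.** *There is a smooth function $(u,\theta)\mapsto W_u(\theta)$, of period one in $u$, such that $F(W_u)=F(W)$ for all $u$, and $u\mapsto W_u(\theta)$ is nonconstant for every $\theta$.*

**Proof.** We first move one given angle $\theta_0$. If $\theta_0$ lies in a cap, let $i$ be the index of that cap and let $T_0$ be a slight enlargement of it. Otherwise let $T_0$ be a short arc centred at $\theta_0$, and let $i$ be the index irregular at $\theta_0$, or any index if there is none. By (2.5) and Proposition 3.4 we can arrange that:

- all $j\ne i$ are regular throughout $T_0$;
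- $i$ is regular at the endpoints of $T_0$;
- $T_0$ misses all the working arcs of one group.

Choose a smooth $\chi$, compactly supported in the interior of $T_0$, equal to one near $\theta_0$ and near all points of $T_0$ where $i$ is irregular. Let $\tau_u$ be the flow of $\chi e^{2a_i}\partial_\theta$, and put

$$V_u=\sigma_i\circ\tau_u-a_i.$$

Then $V_0=W$, and $V_u-W$ is supported in $T_0$.

We claim that $F(V_u)-F(W)$ is a smooth curve in $Y$ for small $u$. For the components $j\ne i$, this follows from formula (4.1) applied on $T_0$. The $i$th component is

$$e^{2s}\,\omega_u\{\sigma_i>s\},\qquad\omega_u=(\tau_u)_*\mu_i-\mu_i.$$

The vector field preserves $\mu_i$ wherever $\chi$ is locally constant. So for small $u$, the smooth signed measure $\omega_u$ is supported in a fixed compact neighbourhood of $\operatorname{supp}\chi'$ on which $i$ is regular. Its image under $\sigma_i$ has a density that is smooth in $(u,s)$, is supported in a fixed compact subinterval of $I_i$, and has integral zero. The tail integral of this density is supported in the same subinterval, which proves the claim.

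By (2.2), the curve lies in $Y_*$. Apply Proposition 4.1 to its negative, using the group that misses $T_0$. The two perturbations have disjoint supports, so their effects on $F$ add:

$$F(V_u+v_u)=F(W).$$

At $\theta_0$ the new function equals $\sigma_i(\tau_u\theta_0)-a_i(\theta_0)$. By Proposition 3.4(ii), this differs from $W(\theta_0)$ for some small $u$. For that $u$, the new function also differs from $W$ at all nearby angles.

By compactness, finitely many such paths move every angle. Traverse each of them out and back, with a smooth parametrization that rests at $W$ between excursions, and repeat periodically. □

## 5. The Central Limit Theorem without Directional Derivatives

We obtain the function by using the deformation parameter as a logarithmic scale.

**Theorem 5.1.** *Let $\mathfrak z_1,\dots,\mathfrak z_m$ be centred nondegenerate normal vectors in $\mathbb R^2$. There is a globally Lipschitz $f:\mathbb R^2\to\mathbb R$, smooth away from the origin, with $f(0)=0$ and $f(Rz)=Rf(z)$ for some $R>1$, such that:*

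(i) *for every $h\ne0$, $f_0^+(h)$ is an interval of positive length;*

(ii) *for each $i$, the law $\pi_i$ of $f(t\mathfrak z_i)/t$ is atomless and independent of $t>0$;*

(iii) *for each $i$ and every sequence with $\sqrt N\,\mathbf z_N\to\mathfrak z_i$ in distribution, the law of $\sqrt Nf(\mathbf z_N)$ converges to $\pi_i$.*

**Proof.** Take $W_u$ from Theorem 4.2, and choose $M>2\sup|\partial_uW_u|$. The map

$$(c,\theta)\mapsto\exp\big(c+W_{c/M}(\theta)\big)e_\theta$$

is a diffeomorphism of $\mathbb R\times\mathbb T$ onto the punctured plane. Define $f$ to be $e^c$ at this point, and put $f(0)=0$.

Periodicity gives $f(Rz)=Rf(z)$ with $R=e^M$. The gradient of $f$ is invariant under this dilation, so it is bounded on the punctured plane. As $f$ is continuous at zero, it is Lipschitz.

Along the ray through $e_\theta$, the ratio $f(z)/|z|$ equals $\exp(-W_{c/M}(\theta))$. Therefore

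$$f_0^+(re_\theta)=\{r\exp(-W_u(\theta)):0\le u\le1\},$$

which proves (i).

The sublevel set $\{f\le e^c\}$ is $e^cK(W_{c/M})$. For $t,x>0$, put $u=M^{-1}\log(tx)$. By (2.1) and Theorem 4.2,

$$P\{f(t\mathfrak z_i)/t\le x\}=P\{\mathfrak z_i\in xK(W_u)\}=P\{\mathfrak z_i\in xK(W)\}.$$

The last expression is independent of $t$, is continuous in $x$, and tends to zero as $x\downarrow0$. This proves (ii).

For (iii), use Skorokhod's representation to assume that $\xi_N=\sqrt N\,\mathbf z_N\to\mathfrak z_i$ almost surely. With $t=N^{-1/2}$,

$$|\sqrt Nf(\mathbf z_N)-\Delta_t(\mathfrak z_i)|\le\operatorname{Lip}(f)\,|\xi_N-\mathfrak z_i|\to0,$$

and $\Delta_t(\mathfrak z_i)$ has law $\pi_i$. □

**Corollary 5.2.** *Let $\mathfrak z_1,\dots,\mathfrak z_m$ be centred Gaussian elements of a separable Banach space $Z$, none carried by a line. There is a Lipschitz $f:Z\to\mathbb R$ with $f(0)=0$ that satisfies (ii) and (iii) of Theorem 5.1, while each $f_0^+(\mathfrak z_i)$ is almost surely an interval of positive length.*

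**Proof.** For each $i$ there is a bounded linear map $\Pi_i:Z\to\mathbb R^2$ with $\Pi_i\mathfrak z_i$ nondegenerate. For $\Pi=\sum_lc_l\Pi_l$, each $\det\operatorname{Cov}(\Pi\mathfrak z_i)$ is a nonzero polynomial in $(c_l)$. Choose the coefficients outside the zero sets of these polynomials. Apply Theorem 5.1 to the vectors $\Pi\mathfrak z_i$, and compose the resulting function with $\Pi$. □

The same behaviour occurs in solutions of strongly convex stochastic programs.

**Corollary 5.3.** *Let $\Sigma_1,\dots,\Sigma_m$ be positive definite $2\times2$ matrices. There is a strongly convex $G:\mathbb R^3\to\mathbb R$, with Lipschitz gradient and minimizer zero, having the following property. Let $\mathbf s_1,\mathbf s_2,\dots$ be independent, identically distributed and centred, with covariance one of the $\Sigma_i$, and let $\mathbf x_N$ minimize*

$$\frac1N\sum_{l=1}^N\big[G(x)-\langle(0,\mathbf s_l),x\rangle\big].$$

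*Then each of the three coordinates of $\sqrt N\,\mathbf x_N$ converges in distribution, but the vector does not.*

**Proof.** Take $f$ from Theorem 5.1 and $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$. For $y=(s,z)\in\mathbb R\times\mathbb R^2$, put $\psi(y)=sf(z)\chi(s/|z|)$, with value zero when $z=0$. This function is smooth off the origin and satisfies $\psi(Ry)=R^2\psi(y)$, so its gradient is Lipschitz.

For small $\alpha>0$, the function $\varphi(y)=\frac12|y|^2+\alpha\psi(y)$ is strongly convex with Lipschitz gradient. So is its convex conjugate, which we take as $G$. If $\mathbf z_N$ is the sample mean, then

$$\mathbf x_N=\nabla\varphi(0,\mathbf z_N)=(\alpha f(\mathbf z_N),\mathbf z_N).$$

The normalized coordinates converge, by Theorem 5.1 and the ordinary central limit theorem.

Fix $t>0$. Since $\Delta_{Rt}=\Delta_t$, the normalized vector converges along $N=\lfloor R^{2j}/t^2\rfloor$ to $(\alpha\Delta_t(\mathfrak z_i),\mathfrak z_i)$. The support of this law is the graph of $\alpha\Delta_t$. By Theorem 5.1(i), these graphs are not all equal. □

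We finish by showing that Theorem 5.1 does not extend from finite families to convergent sequences.

**Proposition 5.4.** *Let $\Lambda\subset(0,\infty)$ have an accumulation point in $(0,\infty)$. Let $f:\mathbb R^2\to\mathbb R$ be Lipschitz with $f(0)=0$. If (1.2) holds for the means of independent $N(0,\operatorname{diag}(1,d))$ samples, for every $d\in\Lambda$, then $f_0^+$ is single-valued everywhere.*

**Proof.** Let $\mathfrak z_d\sim N(0,\operatorname{diag}(1,d))$ with $d\in\Lambda$. We have

$$|\Delta_t(h)-\Delta_{t'}(h)|\le2\operatorname{Lip}(f)\,|h|\,|1-t'/t|.$$

So the law of $\Delta_t(\mathfrak z_d)$, which converges along $t=N^{-1/2}$, converges as $t\downarrow0$.

The family $\{\Delta_t\}$ is precompact for locally uniform convergence. If $g$ is a cluster point as $t\downarrow0$, then so is $g(s\,\cdot)/s$ for every $s>0$. Consequently, for any two cluster points $g,\tilde g$, the variables $g(s\mathfrak z_d)$ and $\tilde g(s\mathfrak z_d)$ have the same law. For bounded continuous $\phi$, this says

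$$\int[\phi(g(z))-\phi(\tilde g(z))]\,e^{-\alpha(z_1^2+z_2^2/d)}\,dz=0\qquad(\alpha>0,\ d\in\Lambda).$$

By analyticity in $d$, the identity holds for all $d>0$. Uniqueness of the Laplace transform in $(z_1^2,z_2^2)$, together with continuity, gives

$$\sum_{\pm,\pm}\phi\big(g(\pm z_1,\pm z_2)\big)=\sum_{\pm,\pm}\phi\big(\tilde g(\pm z_1,\pm z_2)\big)$$

for every $z$. Since $\phi$ is arbitrary, $\tilde g(z)$ is one of the four numbers $g(\pm z_1,\pm z_2)$. Hence $f_0^+(z)$ has at most four points. It is also an interval, being the cluster set of the bounded continuous function $t\mapsto\Delta_t(z)$. It is therefore a single point. □

The same argument in one variable shows that a single nondegenerate normal law forces both one-sided derivatives to exist. The exclusion of laws carried by a line in Corollary 5.2 is thus necessary.

Together, Theorem 5.1 and Proposition 5.4 give an exact criterion for the covariances $\operatorname{diag}(1,d)$, $d\in\Lambda$, when $\Lambda$ is bounded away from zero and infinity. Central limit theorems under these covariances force every real Lipschitz function on the plane to be directionally differentiable at the mean if and only if $\Lambda$ is infinite.
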